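\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\hV}{\widehat{\mathcal{V}}}
\newcommand{\md}{\mathrm{d}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Nor}{Nor}
\DeclareMathOperator{\reach}{reach}

\title{Surface tensors from point clouds:\\ a short proof of a theorem of Hug, Klatt and Pabst}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
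\maketitle

\begin{abstract}\noindent
The surface Minkowski tensors of a compact set can be estimated from a point cloud by summing over the grid points that lie within a small radius $\eps$ of the cloud. Hug, Klatt and Pabst proved that this estimator converges along suitable sequences of clouds and grids, provided that the reach measures of the set have finite total variation. This covers finite unions of compact sets with positive reach. We give a short proof under the same hypothesis. It is one application of dominated convergence in the Steiner formula that defines the reach measures, and the pointwise limit is read off from a touching ball. No stability theorem for Voronoi tensors, error bound for lattice sums or diagonal argument is needed. The proof also shows that all sequences with Hausdorff error and grid spacing $o(\eps^2)$ are admissible.
\end{abstract}

\noindent{\em Keywords:} Minkowski tensors, Voronoi tensors, reach measures, metric projection

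\smallskip
\noindent 2020 MSC: 28A75, 53C65, 60D05, 68U10

\tableofcontents

\section{Introduction}\label{sec:intro}

The interfaces in a porous medium, a composite or a polycrystal often have preferred directions. Surface Minkowski tensors measure this anisotropy: they are the moments of position and normal vector over the boundary of a set. We refer to \cite{JK17} for their theory and applications.

In practice the set $K$ is known only through a finite point cloud $K_0$, which has no surface to integrate over. A remedy is to integrate over a neighborhood of the cloud, using the vector from the nearest data point in place of the normal. This approach goes back to Chazal, Cohen-Steiner and M\'erigot \cite{CCM10} and to M\'erigot, Ovsjanikov and Guibas \cite{MOG11}. Hug, Kiderlen and Svane \cite{HKS17} used such integrals, the Voronoi tensors, to estimate all Minkowski tensors of a set with positive reach.

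Hug, Klatt and Pabst \cite{HKP25} went beyond positive reach in the case of surface tensors. Their Voronoi-FD estimator replaces the integral by a sum over a grid of spacing $a$ and lets the radius $\eps$ of the neighborhood tend to zero. Their main convergence theorem \cite[Theorem~4.8]{HKP25} concerns compact sets whose reach measures have finite total variation. It states that, for any radii $\eps_n\to0_+$, there are clouds and spacings along which the estimator converges almost surely to the surface tensor.

Their proof, the only one known to us, treats three approximations separately. The limit $\eps\to0_+$ is first taken for the exact set. The passage from $K$ to $K_0$ is controlled by the H\"older stability theorem \cite[Theorem~4.1]{HKS17}, which rests on an $L^1$ estimate for gradients of convex functions from \cite{CCM10}. The passage to the grid is controlled by estimating the volume of the grid cubes that meet the boundary of each truncated Voronoi cell \cite[Theorem~4.2]{HKP25}. A diagonal choice of parameters then joins the three steps.

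Here we take all three limits at once, which makes both error estimates and the diagonal argument unnecessary. The estimator is the integral of a step function. We insert this function directly into the Steiner formula of $K$, so that it only has to be understood along one normal ray at a time. Each such ray carries a ball that touches $K$ from outside, and this ball forces the nearest data point to be close to the foot of the ray. The radius of the ball may depend arbitrarily on the ray, because dominated convergence requires no uniformity. The only geometric result that we quote for this argument is the Steiner formula of Hug, Last and Weil \cite{HLW04}. It is needed already to state the theorem, since it defines the measures in the hypothesis and in the limit.

Under the same hypothesis on $K$, the argument also says which sequences work (Theorem~\ref{thm:main} and Corollary~\ref{cor:HKP}). It is enough that $d_H(K,K_0)+a=o(\eps^2)$. If the tensor involves the $s$-th power of the normal, $s\ge1$, then $o(\eps^{1+1/s})$ is enough, and for even $s$ this cannot be relaxed to $O(\eps^{1+1/s})$. For comparison, the spacing given in \cite[Remark~4.9]{HKP25} is of order $n^{-2}\eps_n^{3(1+s)}$.

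The individual ingredients are known, and our contribution is the way they are combined. Dominated convergence in the Steiner formula is how \cite[Theorem~3.7]{HKP25} is proved for the exact set, and the step function appears in the proof of \cite[Theorem~4.2]{HKP25}. The touching ball inequality goes back to Federer \cite[Theorem~4.8]{Fed59}. Pointwise stability of the gradient of a distance function was studied in \cite{CCL09}, and the convergence of a digital Voronoi covariance measure in \cite{CLT14}. For volumes of parallel sets, a sampling error of smaller order than the radius can be handled by set inclusions, as in the estimation of Minkowski contents in \cite{ACC17}.

Section~\ref{sec:prelim} recalls reach measures and surface tensors. Section~\ref{sec:asymptotics} contains the two lemmas on which the proof rests. The estimator is introduced in Section~\ref{sec:estimator}, and the theorem is proved in Section~\ref{sec:FD}. Section~\ref{sec:fixed} is a complement that is not used elsewhere. It gives a short proof of the error bound for a fixed radius in \cite[Theorem~4.2]{HKP25}.

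\section{Reach measures and surface tensors}\label{sec:prelim}

We write $B(x,R)$ for the closed ball in $\R^d$ with center $x$ and radius $R$, and $\cH^k$ for the $k$-dimensional Hausdorff measure. The $k$-dimensional unit ball has volume $\kappa_k$, and $\omega_k=k\kappa_k$; thus $\kappa_1=\omega_1=2$. For $x,v\in\R^d$ and $r,s\in\N_0$, let $x^rv^s$ be the symmetric tensor product of $r$ copies of $x$ and $s$ copies of $v$. It is polynomial in $(x,v)$ and homogeneous of degree $s$ in $v$. Its norm as a multilinear form satisfies $|x^rv^s|\le\|x\|^r\|v\|^s$.

Throughout, $K\subset\R^d$ is nonempty and compact. Its distance function is $d_K$, and its parallel sets are $K^R=\{d_K\le R\}$. The function $d_K$ is $1$-Lipschitz, and $|d_K-d_L|\le d_H(K,L)$, where $d_H$ is the Hausdorff distance. Almost every $z$ has a unique nearest point $p_K(z)$ in $K$. The supremum of all $R$ such that every $z\in K^R$ has this property is $\reach(K)$. The normal bundle and the reach function of $K$ are
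\begin{align*}
\Nor(K)&=\{(x,u)\in K\times\mathbb{S}^{d-1}: d_K(x+tu)=t\text{ for some }t>0\},\\
r_K(x,u)&=\sup\{t>0:d_K(x+tu)=t\}\in(0,\infty].
\end{align*}
If $0<t<r_K(x,u)$, then $x$ is the unique nearest point to $x+tu$, and so $d_K(x+tu)=t$.

The \emph{reach measures} $\mu_0(K;\cdot),\dots,\mu_{d-1}(K;\cdot)$ on $\Nor(K)$ are defined by the Steiner formula \cite[Theorem~2.1]{HLW04}; see also \cite{HS22}, and \cite[Proposition~8.1]{RW25} for $d=1$. They are finite signed Borel measures on each of the sets $\{r_K\ge c\}$, $c>0$, and they are determined by the identity
\begin{multline}\label{eq:steiner}
\int_{\R^d\setminus K}f(z)\,\md z\\
=\sum_{i=0}^{d-1}\omega_{d-i}\int_0^\infty\!\int_{\Nor(K)}t^{d-1-i}\,\I\{t<r_K(x,u)\}\,f(x+tu)\,\mu_i(K;\md(x,u))\,\md t
\end{multline}
for bounded Borel functions $f$ with compact support. We apply it coordinatewise to tensor-valued functions. As in \cite{HKP25}, the hypothesis on $K$ is that the total variations are finite:
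\begin{equation}\label{eq:finite}
|\mu_i|(K;\Nor(K))<\infty,\qquad i=0,\dots,d-1.
\end{equation}
The \emph{surface tensors} of such a set are
\[
\Phi^{r,s}_{d-1}(K)=\frac{2}{r!\,s!\,\omega_{s+1}}\int_{\Nor(K)}x^ru^s\,\mu_{d-1}(K;\md(x,u)),\qquad r,s\in\N_0 .
\]

Condition \eqref{eq:finite} holds for parallel sets $A^R$, $R>0$, of compact sets $A$ by \cite[Corollary~4.4]{HLW04}. For finite unions of compact sets with positive reach, it is derived in \cite[Lemma~3.4]{HKP25} from a representation of the reach measures by principal curvatures. It can also be read off from \eqref{eq:steiner}.

\begin{lemma}\label{lem:unions}
Condition \eqref{eq:finite} holds for compact sets with positive reach, and it is preserved under finite unions.
\end{lemma}

\begin{proof}
The first assertion follows from $r_K\ge\reach(K)$; see \cite[Theorem~4.8(6)]{Fed59}. Let $K=K_1\cup\dots\cup K_m$, where each $K_l$ satisfies \eqref{eq:finite}. The sets $N_l=\{(x,u)\in\Nor(K):x\in K_l\}$ cover $\Nor(K)$. For $x\in K_l$ we have $d_K(x+tu)\le d_{K_l}(x+tu)\le t$. Hence $N_l\subseteq\Nor(K_l)$, and $r_{K_l}\ge r_K$ on $N_l$.

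Let $E\subseteq N_l\cap\{r_K\ge c\}$ be compact and $0<\eps<c$. Computing the volume of $\{x+tu:(x,u)\in E,\ 0<t<\eps\}$ by \eqref{eq:steiner}, once for $K$ and once for $K_l$, gives
\[
\sum_{i=0}^{d-1}\kappa_{d-i}\,\eps^{d-i}\mu_i(K;E)=\sum_{i=0}^{d-1}\kappa_{d-i}\,\eps^{d-i}\mu_i(K_l;E).
\]
The coefficients agree, so by inner regularity $\mu_i(K;\cdot)=\mu_i(K_l;\cdot)$ on $N_l\cap\{r_K\ge c\}$. Letting $c\to0_+$, we obtain $|\mu_i|(K;N_l)=|\mu_i|(K_l;N_l)<\infty$.
\end{proof}

\section{Asymptotics along normal rays}\label{sec:asymptotics}

The first lemma concerns a point that approaches $K$ along a fixed normal ray. It says that every approximately nearest point is close to the foot of the ray.

\begin{lemma}\label{lem:ball}
Let $(x,u)\in\Nor(K)$ and $z_n=x+t_nu$ with $t_n\to0_+$. If $y_n\in\R^d$ satisfy
\[
d_K(y_n)=o(t_n)\qquad\text{and}\qquad\|z_n-y_n\|\le t_n+o(t_n),
\]
then $\|y_n-x\|=o(t_n)$.
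\end{lemma}

\begin{proof}
Moving $y_n$ by $o(t_n)$, we may assume that $y_n\in K$. Choose $\ell>0$ with $d_K(x+\ell u)=\ell$. Then $\|y_n-x-\ell u\|\ge\ell$, that is, $2\ell\langle y_n-x,u\rangle\le\|y_n-x\|^2$. Hence
\begin{align*}
\Bigl(1-\frac{t_n}{\ell}\Bigr)\|y_n-x\|^2&\le\|y_n-x\|^2-2t_n\langle y_n-x,u\rangle\\
&=\|z_n-y_n\|^2-t_n^2\le o(t_n^2).\qedhere
\end{align*}
\end{proof}

The second lemma turns limits along rays into limits of integrals.

\begin{lemma}\label{lem:rays}
Let $K$ satisfy \eqref{eq:finite}, and let $\eps_n\to0_+$. Let $F_n$ be uniformly bounded Borel functions on $\R^d$, with values in the tensors of a fixed rank, such that $F_n=0$ outside $K^{2\eps_n}\setminus K$. Suppose that
\[
F(x,u,t)=\lim_{n\to\infty}F_n(x+\eps_ntu)
\]
exists for all $(x,u)\in\Nor(K)$ and $t\in(0,2)\setminus\{1\}$. Then
\[
\lim_{n\to\infty}\frac1{\eps_n}\int_{\R^d}F_n(z)\,\md z=2\int_0^2\!\int_{\Nor(K)}F(x,u,t)\,\mu_{d-1}(K;\md(x,u))\,\md t .
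\]
\end{lemma}

\begin{proof}
In \eqref{eq:steiner} with $f=F_n$, only $t\le2\eps_n$ contributes. After rescaling $t$, we find that $\eps_n^{-1}\int F_n(z)\,\md z$ equals
\[
\sum_{i=0}^{d-1}\omega_{d-i}\int_0^2\!\int(\eps_nt)^{d-1-i}\,\I\{\eps_nt<r_K(x,u)\}\,F_n(x+\eps_ntu)\,\mu_i(K;\md(x,u))\,\md t .
\]
The integrands are uniformly bounded and the measures have finite total variation. For $i<d-1$ the integrand tends to zero. For $i=d-1$ it tends to $F(x,u,t)$ whenever $t\in(0,2)\setminus\{1\}$, since $r_K>0$. The assertion follows by dominated convergence.
\end{proof}

\begin{remark}\label{rem:exact}
Lemma~\ref{lem:rays} includes the limits for the exact set. Assume \eqref{eq:finite}, let $k,s\in\N_0$, and let $f$ be a tensor-valued Borel function that is bounded on $\partial K$. Put $u_K(z)=(z-p_K(z))/d_K(z)$ and
\[
F_n=\I\{0<d_K\le\eps_n\}\,(d_K/\eps_n)^k\,f(p_K)\,u_K^s,
\]
with $F_n=0$ where the nearest point is not unique. Then $F(x,u,t)=\I\{t<1\}\,t^kf(x)u^s$, and so
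\[
\lim_{\eps\to0_+}\frac{k+1}{\eps^{k+1}}\int_{K^\eps\setminus K}d_K^k\,f(p_K)\,u_K^s\,\md z=2\int f(x)u^s\,\mu_{d-1}(K;\md(x,u)).
\]
By \cite[Proposition~4.1]{HLW04}, the right side is the $\cH^{d-1}$-integral of $\sum_{u:(x,u)\in\Nor(K)}f(x)u^s$ over the points $x$ with exactly one or two normals. The cases $k=0$ and $k=s$ are \cite[Theorems~3.7 and~3.9]{HKP25}. We do not use them below.
\end{remark}

\section{Convergence of the estimators}\label{sec:convergence}

We first write the estimator as an integral and then apply the two lemmas to its integrand.

\subsection{Voronoi tensors on a grid}\label{sec:estimator}

The Voronoi tensors of $K$ with radius $R>0$ are
\begin{equation}\label{eq:voronoi}
\cV^{r,s}_R(K)=\int_{\R^d}\I\{d_K(z)\le R\}\,p_K(z)^r(z-p_K(z))^s\,\md z .
\end{equation}
Let $K_0\subset\R^d$ be nonempty and finite, let $a>0$, and let $U\in\R^d$. The estimator of \cite{HKP25} is
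\[
\hV^{r,s}_R(K_0,a)=a^d\sum_{y\in U+a\Z^d}\I\{d_{K_0}(y)<R\}\,p_{K_0}(y)^r(y-p_{K_0}(y))^s .
\]
There the shift $U$ is uniformly distributed in $[0,a]^d$, so that almost surely every grid point has a unique nearest point in $K_0$. We allow any shift, and any choice of $p_{K_0}(y)$ in case of a tie.

For $z\in\R^d$, let $g(z)$ be the grid point with $z\in g(z)+[0,a)^d$, and put
\[
q(z)=p_{K_0}(g(z)),\qquad v(z)=g(z)-q(z).
\]
These maps are constant on each grid cube, and therefore
\begin{equation}\label{eq:integral}
\hV^{r,s}_R(K_0,a)=\int_{\R^d}\I\{\|v(z)\|<R\}\,q(z)^rv(z)^s\,\md z .
\end{equation}
We measure the errors of the cloud and of the grid by the single number
\[
h=d_H(K,K_0)+\sqrt d\,a .
\]
Since $\|g(z)-z\|<\sqrt d\,a$, $q(z)\in K_0$ and $\|v(z)\|=d_{K_0}(g(z))$, every $z\in\R^d$ satisfies
\begin{equation}\label{eq:h}
\|g(z)-z\|\le h,\qquad d_K(q(z))\le h,\qquad\bigl|\,\|v(z)\|-d_K(z)\bigr|\le h .
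\end{equation}

\subsection{The Voronoi-FD estimator}\label{sec:FD}

\begin{theorem}\label{thm:main}
Let $K\subset\R^d$ be a nonempty compact set satisfying \eqref{eq:finite}, let $r,s\in\N_0$, and let $\eps_n\to0_+$. Let $K_0(n)\subset\R^d$ be nonempty finite sets, let $a_n>0$, and put $h_n=d_H(K,K_0(n))+\sqrt d\,a_n$. The following holds for every choice of the shifts and of nearest points in case of ties.
\begin{enumerate}
\item[\rm(a)] If $\delta_n=o(\eps_n)$ and $h_n<\delta_n$ for all large $n$, then
\[
\lim_{n\to\infty}\frac{\hV^{r,s}_{\eps_n}(K_0(n),a_n)-\hV^{r,s}_{\delta_n}(K_0(n),a_n)}{\eps_n^{1+s}}=r!\,s!\,\kappa_{s+1}\,\Phi^{r,s}_{d-1}(K).
\]
\item[\rm(b)] If $s\ge1$ and $h_n=o(\eps_n^{1+1/s})$, then
\[
\lim_{n\to\infty}\frac{\hV^{r,s}_{\eps_n}(K_0(n),a_n)}{\eps_n^{1+s}}=r!\,s!\,\kappa_{s+1}\,\Phi^{r,s}_{d-1}(K).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $g_n,q_n,v_n$ be the maps of Section~\ref{sec:estimator} for the $n$-th cloud and grid. Choose $\rho$ with $K\subseteq B(0,\rho)$.

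(a) We may assume that $h_n<\delta_n<\eps_n\le1$. By \eqref{eq:integral}, the quotient in (a) equals $\eps_n^{-1}\int F_n(z)\,\md z$, where
\[
F_n=\I\{\delta_n\le\|v_n\|<\eps_n\}\;q_n^r\,(v_n/\eps_n)^s .
\]
By \eqref{eq:h} we have $|F_n|\le(\rho+1)^r$, and $F_n(z)\ne0$ implies
\[
0<\delta_n-h_n\le d_K(z)\le\eps_n+h_n<2\eps_n .
\]
Thus $F_n$ vanishes outside $K^{2\eps_n}\setminus K$.

Fix $(x,u)\in\Nor(K)$ and $t\in(0,2)\setminus\{1\}$, and put $z_n=x+\eps_ntu$. For large $n$ we have $d_K(z_n)=\eps_nt$, so \eqref{eq:h} gives
\[
d_K(q_n(z_n))\le h_n,\qquad\|z_n-q_n(z_n)\|\le h_n+\|v_n(z_n)\|\le\eps_nt+2h_n .
\]
As $h_n=o(\eps_n)$, Lemma~\ref{lem:ball} yields $q_n(z_n)=x+o(\eps_n)$. Also $g_n(z_n)=x+\eps_ntu+o(\eps_n)$, and hence $v_n(z_n)/\eps_n\to tu$. Since $\delta_n/\eps_n\to0$ and $t\notin\{0,1\}$, it follows that
\[
F_n(z_n)\to\I\{t<1\}\,t^s\,x^ru^s .
\]
By Lemma~\ref{lem:rays}, the quotient tends to
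\[
\frac{2}{s+1}\int_{\Nor(K)}x^ru^s\,\mu_{d-1}(K;\md(x,u))=r!\,s!\,\kappa_{s+1}\,\Phi^{r,s}_{d-1}(K).
\]

(b) Apply (a) with $\delta_n=2h_n$. The subtracted term is negligible, because \eqref{eq:integral} and \eqref{eq:h} give
\[
\bigl|\hV^{r,s}_{2h_n}(K_0(n),a_n)\bigr|\le(\rho+h_n)^r(2h_n)^s\,\cH^d(K^{3h_n})=O(h_n^s)=o(\eps_n^{1+s}).\qedhere
\]
\end{proof}

The next statement contains \cite[Theorem~4.8]{HKP25}. By Section~\ref{sec:prelim}, it applies to finite unions of compact sets with positive reach and to parallel sets of compact sets.

\begin{corollary}\label{cor:HKP}
Let $K\subset\R^d$ be a nonempty compact set satisfying \eqref{eq:finite}, and let $\eps_n\to0_+$. There are nonempty finite sets $K_0(n)$ and numbers $a_n>0$ with $d_H(K,K_0(n))+a_n=o(\eps_n^2)$. For all such sequences, all $r\in\N_0$ and all $s\in\N$,
\begin{align*}
\eps_n^{-1-s}\,\hV^{r,s}_{\eps_n}(K_0(n),a_n)&\to r!\,s!\,\kappa_{s+1}\,\Phi^{r,s}_{d-1}(K),\\
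\eps_n^{-1}\Bigl(\hV^{r,0}_{\eps_n}(K_0(n),a_n)-\hV^{r,0}_{\eps_n^2}(K_0(n),a_n)\Bigr)&\to2\,r!\,\Phi^{r,0}_{d-1}(K),
\end{align*}
uniformly in the shifts. In particular, for uniformly distributed shifts both limits hold almost surely and in expectation.
\end{corollary}

\begin{proof}
By compactness there is a finite set $K_0(n)\subseteq K$ with $d_H(K,K_0(n))\le\eps_n^3$, and we can take $a_n=\eps_n^3$. For any sequences as in the statement, $h_n=o(\eps_n^2)$. The first limit follows from Theorem~\ref{thm:main}(b), since $1+1/s\le2$. The second is Theorem~\ref{thm:main}(a) with $s=0$ and $\delta_n=\eps_n^2$. The convergence is uniform because it holds along every sequence of shifts.
\end{proof}

\begin{remark}\label{rem:sharp}
For even $s\ge2$, the assumption in Theorem~\ref{thm:main}(b) cannot be relaxed to $h_n=O(\eps_n^{1+1/s})$. Take
\[
K=[0,1]^d,\qquad K_0(n)=K\cap n^{-1}\Z^d,\qquad a_n=n^{-1},\qquad\eps_n=n^{-s/(s+1)},
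\]
and the shift $e_1/(4n)$, where $e_1,\dots,e_d$ is the standard basis. Then $h_n=\frac32\sqrt d\,\eps_n^{1+1/s}$, so part (a) applies with $\delta_n=2h_n$. Evaluate $\hV^{0,s}_{2h_n}(K_0(n),a_n)$ at $(e_1,\dots,e_1)$. All summands are nonnegative, and each of the $n^d$ grid points in $[0,1)^d$ contributes $n^{-d}(4n)^{-s}$. The subtracted term is therefore at least $4^{-s}\eps_n^{1+s}$ in this coordinate, and the conclusion of (b) fails for $r=0$.
\end{remark}

\subsection{An error bound for a fixed radius}\label{sec:fixed}

The proof above bypasses the error bound \cite[Theorem~4.2]{HKP25}. That bound also supports the least squares algorithm of \cite{HKP25}, so we show that it too has a short proof based on \eqref{eq:integral}. We use the convex potential from \cite{CCM10} and Kneser's inequality \cite{Kne51} for finite sets, whose proof we include. Related bounds on the oscillation of subgradients appear in \cite{CDM24}. Condition \eqref{eq:finite} is not needed here.

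\begin{proposition}\label{prop:fixed}
Let $r,s\in\N_0$ and $R,\rho,a>0$. Let $K,K_0\subseteq B(0,\rho)$ be nonempty, with $K$ compact and $K_0$ finite, and put $\eta=d_H(K,K_0)$. Then, for every shift,
\[
\bigl|\hV^{r,s}_R(K_0,a)-\cV^{r,s}_R(K)\bigr|\le C\bigl(\sqrt\eta+a+a^d\bigr),
\]
where $C$ depends only on $d,R,\rho,r,s$. If $r=s=0$, then $\sqrt\eta$ may be replaced by $\eta$.
\end{proposition}

\begin{proof}
The value of $C$ may change from line to line; note that $\eta\le2\rho$. The integrands in \eqref{eq:voronoi} and \eqref{eq:integral} are bounded by $\rho^rR^s$ and vanish outside $B(0,\rho+R+h)$. If $h\ge R/2$, the error is thus at most $Ch^d\le C(\eta+a^d)$. So let $h<R/2$.

The two indicators agree outside $K_0^{R+h}\setminus K_0^{R-h}$. Dilating each truncated Voronoi cell of $K_0$ about its data point shows, by convexity of the cells, that $\cH^d(K_0^{\lambda t})\le\lambda^d\cH^d(K_0^t)$ for $\lambda\ge1$. Hence $K_0^{R+h}\setminus K_0^{R-h}$ has volume at most $Ch$. This settles the case $r=s=0$.

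Where both indicators equal one, $z$ lies in $W=[-\rho-R,\rho+R]^d$, and the integrands differ by at most $C(a+\|q(z)-p_K(z)\|)$. With $\tau=\sqrt\eta+\sqrt d\,a\le C$, it remains to show that
\begin{equation}\label{eq:L1}
\int_W\|q(z)-p_K(z)\|\,\md z\le C\tau .
\end{equation}
For $L\in\{K,K_0\}$, the function
\[
\phi_L(y)=\max_{x\in L}\bigl(\langle y,x\rangle-\tfrac12\|x\|^2\bigr)=\tfrac12\bigl(\|y\|^2-d_L(y)^2\bigr)
\]
is convex and $\rho$-Lipschitz. Every nearest point to $y$ in $L$ is a subgradient of $\phi_L$ at $y$, and $|\phi_K(y)-\phi_{K_0}(y)|\le(\|y\|+\rho)\eta$.

Fix $z\in W$ with a unique nearest point in $K$. The function $\psi(y)=\phi_K(y)-\phi_K(z)-\langle p_K(z),y-z\rangle$ is convex and nonnegative. The ball $B(z,2\tau)$ lies in the convex hull of the points $z\pm\sigma e_j$, where $\sigma=2\sqrt d\,\tau$. On this ball, $\psi$ is therefore at most the sum of its values at these points, which is
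\[
D(z)=\sum_{j=1}^d\bigl(\phi_K(z+\sigma e_j)+\phi_K(z-\sigma e_j)-2\phi_K(z)\bigr).
\]
For $y=g(z)$ and any unit vector $e$, we have $y+\tau e\in B(z,2\tau)$, and so
\begin{align*}
\tau\langle q(z)-p_K(z),e\rangle&\le\phi_{K_0}(y+\tau e)-\phi_{K_0}(y)-\tau\langle p_K(z),e\rangle\\
&\le\psi(y+\tau e)-\psi(y)+C\eta\le D(z)+C\tau^2 .
\end{align*}
Thus $\|q(z)-p_K(z)\|\le D(z)/\tau+C\tau$. Finally, a $\rho$-Lipschitz function $\varphi$ on $\R$ satisfies
\begin{multline*}
\int_\alpha^\beta\bigl(\varphi(t+\sigma)+\varphi(t-\sigma)-2\varphi(t)\bigr)\,\md t\\
=\Bigl(\int_\beta^{\beta+\sigma}-\int_\alpha^{\alpha+\sigma}\Bigr)\bigl(\varphi(t)-\varphi(t-\sigma)\bigr)\,\md t\le2\rho\sigma^2 .
\end{multline*}
Fubini's theorem gives $\int_WD(z)\,\md z\le C\tau^2$, and \eqref{eq:L1} follows.
\end{proof}

\begin{remark}
In \cite[Theorem~4.2]{HKP25}, the term $a+a^d$ is replaced by $\max\{a/\mathsf{N},(a/\mathsf{N})^d\}$, where $\mathsf{N}$ is the smallest distance between two points of $K_0$. Since $\mathsf{N}\le2\rho$, Proposition~\ref{prop:fixed} implies that bound. It also shows that, for a fixed radius, convergence does not require the grid to be finer than the cloud.
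\end{remark}

\end{document}
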